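# Optimal Token Caps in D2D-enabled Cellular Networks with Traffic-Aware Users

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a large D2D-enabled cellular network in which selfish user equipments (UEs) pay one token per service, hold at most $K$ tokens, and decide for each of $N$ traffic types whether a token is worth spending. Yuan et al. solved the problem of a single UE and asked how to choose $K$ so that the network approaches altruism. We answer this question for stationary equilibria with patient UEs. Under pairwise matching, the smallest cap that allows a fraction $1-\varepsilon$ of the altruistic welfare on every traffic mix is $(1+o(1))\max\{2/\varepsilon,\log^*N\}$. For a fixed cap $K\ge2$, the worst-case efficiency is asymptotic to the reciprocal of the $(K-1)$-fold logarithm of $N$. If the guarantee must hold in every equilibrium in which UEs remain willing to serve, the required cap becomes $\Theta(\varepsilon^{-2}\log\omega)$, where $1/\omega\le1/3$ is the share of the most valuable traffic type. This order is attained by nearly filling the wallets, a rule that needs no other knowledge of the traffic.

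## I. Introduction

Device-to-device (D2D) links can be faster and cheaper than cellular links, but they rely on UEs spending their own energy for others. A token system rewards this effort: a UE earns a token by serving and later spends it to be served. The basic design question is how close such a system can come to a network of altruists.

This question has been studied mainly when all requests of a user have the same value. Friedman, Halpern and Kash [2], [3] analyzed threshold equilibria and the optimal money supply. Xu, van der Schaar and Zame [4], [5] showed that patient users can approach full efficiency. In their model, as in Berentsen's [6], the best supply for holdings bounded by $K$ is $K/2$ per user, which gives efficiency $(K/(K+1))^2$. Efficiency results are also known for chip strategies in repeated games [7], [8]. Richer private values have been treated using promised utilities [9] and bids [10].

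Yuan et al. [1] kept the price of one token and let the UE choose which traffic to spend it on. They proved that a threshold policy is optimal in a fixed environment, and left open the choice of the maximum number of tokens. In a network, however, the environment is not fixed. A UE that saves a token deprives another UE of income, which makes that UE save in turn. Such hoarding is familiar from the Capitol Hill babysitting co-op [11], and indivisible money is known to block low-value trades [12]. To our knowledge, the cap needed to overcome it has not been determined.

In this paper, we place the model of [1] in equilibrium and determine this cap in two senses.

1. *Best equilibrium.* Efficiency $1-2/K-O((K-\log^*N)^{-4/3})$ is achievable for every traffic mix and a general class of matching functions, under an explicit condition on the discount factor. Under pairwise matching, both the constant $2$ and the term $\log^*N$ are necessary (Theorems 1–4).
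2. *Every cooperative equilibrium.* Under pairwise matching, a cap of order $\varepsilon^{-2}\log\omega$ and a supply of $K-\lceil1/\varepsilon\rceil$ make every cooperative equilibrium $(1-\varepsilon)$-efficient. No smaller order suffices, even for two traffic types known to the designer (Theorems 5 and 6).

Sections II and III give the model and the design problem. Section IV develops the structure of equilibria. Sections V and VI prove the two groups of results, Section VII gives examples, and Section VIII concludes.

## II. System Model

### A. Network Model

There is a unit mass of UEs, and time is slotted. Independently in each slot, a UE is idle with probability $p_0>0$ or has traffic of type $s\in\{1,\dots,N\}$ with probability $p_s>0$. Cellular mode yields utility $0$. D2D mode yields $b_s$ to the receiver and costs the provider $c$, where $0<c<b_1<\dots<b_N$. We call these data a *traffic mix*. UEs discount by $\beta\in(0,1)$.

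Put $v_s=b_s-c$, $\lambda=1-p_0$ and $\omega=\lambda/p_N$, and define
$$D(m)=\sum_{s:\,v_s\ge m}p_s,\qquad G(m)=\sum_sp_s(v_s-m)^+=\int_m^\infty D.$$
For $0\le x\le\lambda$, let $\Phi(x)$ be the maximum of $\sum_sp_s\sigma_sv_s$ over $\sigma\in[0,1]^N$ with $\sum_sp_s\sigma_s=x$. The function $\Phi$ is increasing and concave, has $N$ linear pieces, and satisfies $\Phi(\lambda)=G(0)$. For all real $m$,
$$G(m)\ge\Phi(x)-mx.\tag{1}$$

### B. Token System

Each D2D service moves one token from the receiver to the provider. A UE needs a token to request service. To provide service it must be idle and hold fewer than $K$ tokens. The designer chooses the *cap* $K$ and the *supply* $S$, the average number of tokens per UE.

If a mass $x\in(0,\lambda]$ requests and a mass $y\in(0,p_0]$ offers service, a request succeeds with probability $q=Q(x,y)>0$. An offering UE then serves with probability $p=qx/y\le1$. We assume that $Q$ is continuous, nonincreasing in $x$ and nondecreasing in $y$, and that $Q(x,ty)\ge tQ(x,y)$ for $0<t\le1$.

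The main example is *pairwise matching*, $Q(x,y)=y$, in which every UE meets one random neighbor. Functions such as $\min\{1,\theta y,y/x\}$ allow several neighbors and congestion.

## III. Problem Formulation

### A. Optimal Policy of a UE

Given $p,q>0$, a UE faces the Markov decision process of [1]. Let $U(k)$ be its optimal value with $k$ tokens, before it sees its traffic type. Define
$$z=\frac{p_0p}{q},\qquad\kappa=\frac{1-\beta}{\beta q},\qquad\gamma_k=\frac{(1-\beta)U(k)}{q}.$$
For $1\le k\le K$, let $m_k=\beta(U(k)-U(k-1))-c$ be the *premium* of the $k$th token over the service cost. With the conventions $G(m_0)=0$ and $m_{K+1}=0$, the Bellman equation reads
$$\gamma_k=G(m_k)+zm_{k+1}^+\quad(0\le k\le K),\qquad\gamma_k-\gamma_{k-1}=\kappa(m_k+c)\quad(1\le k\le K).\tag{2}$$
Every positive pair $(z,\kappa)$ arises from some $(p,q,\beta)$. Hence (2) always has a unique solution, which is continuous in $(z,\kappa)$.

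A policy requests with probability $\sigma(s,k)$ and, when idle, offers service with probability $\alpha_k$. Here $\sigma(s,0)=\alpha_K=0$. It is optimal exactly when it obeys the following rules, with ties broken arbitrarily.

- With $k\ge1$ tokens, request if $v_s>m_k$ and do not request if $v_s<m_k$.
- With $k<K$ tokens, offer if $m_{k+1}>0$ and do not offer if $m_{k+1}<0$.

Write $d_k=\sum_sp_s\sigma(s,k)$ and $\phi_k=\sum_sp_s\sigma(s,k)v_s$.

### B. Equilibrium

An *equilibrium* consists of $p,q>0$, an optimal policy, and a distribution $\pi$ of holdings that is stationary:
$$d_k\pi_k=z\alpha_{k-1}\pi_{k-1}.\tag{3}$$
We require $q=Q(x,y)$ and $p=qx/y$, where $x=\sum_k\pi_kd_k$ and $y=p_0\sum_k\pi_k\alpha_k$. The supply is $\sum_kk\pi_k$. This definition excludes the outcome with no trade, which is always self-sustaining.

The welfare per slot is
$$W=q\sum_k\pi_k\phi_k=q\sum_k\pi_k\gamma_k.\tag{4}$$
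The second equality follows from (3) and $\gamma_k=\phi_k-d_km_k+z\alpha_km_{k+1}$.

An equilibrium is *cooperative* if $\alpha_k=1$ for all $k<K$. In that case
$$\pi_k\propto z^k\prod_{j>k}d_j,\qquad x=z(1-\pi_K),\qquad y=p_0(1-\pi_K).\tag{5}$$
We also use (5) to define $\pi,x,y$ for an arbitrary pair $(\sigma,z)$.

### C. Optimization Problem Formulation

Altruistic UEs always offer service and request whatever is best for the network. They obtain
$$W_{\rm alt}=\max_xQ(x,p_0)\Phi(x),$$
which equals $p_0G(0)$ under pairwise matching. The *efficiency* of an equilibrium is $W/W_{\rm alt}$. Let $\eta_\beta(K)$ be its supremum over all supplies and equilibria, or $0$ if there is no equilibrium.

For pairwise matching, define
$$E(K,N)=\inf\,\liminf_{\beta\to1}\eta_\beta(K),\qquad K^*(\varepsilon,N)=\min\{K:E(K,N)\ge1-\varepsilon\},$$
where the infimum is over traffic mixes with at most $N$ types. We write $\ln^{(j)}$ for the $j$-fold logarithm, and $\log^*t$ for the least $j\ge0$ with $\ln^{(j)}t\le1$.

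## IV. Structure of Equilibria

Throughout, $\xi=\kappa Kb_N$ measures the effect of discounting. The monotonicity of the premiums in the first lemma is the diminishing marginal utility of [1]. We include a short proof.

**Lemma 1.** *We have $v_N>m_1\ge\dots\ge m_K\ge-c$ and $\gamma_0\le\dots\le\gamma_K\le\gamma_0+\xi$.*

*Proof.* By (2),
$$\kappa(m_k+c)=G(m_k)-G(m_{k-1})+z(m_{k+1}^+-m_k^+).\tag{6}$$
Suppose that $m_i<\dots<m_j$ is a maximal increasing run with $1\le i<j\le K$. The right side of (6) is nonnegative at $i$ and nonpositive at $j$. This gives $m_i\ge-c\ge m_j$, a contradiction.

The right side is therefore nonnegative at $K$, so $m_K\ge-c$. If $m_1\ge v_N$, it would be nonpositive at $1$ while the left side is positive. Finally, (2) gives $0\le\gamma_k-\gamma_{k-1}\le\kappa b_N$. ∎

Since $\gamma_K=G(m_K)$, we have $m_K>0$ exactly when $\gamma_K<G(0)$. In that case every optimal policy offers service below the cap.

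Let $g(z)=\max_\sigma\sum_k\pi_k\phi_k$, with $\pi$ given by (5). This function does not depend on $q$ or $\beta$.

**Lemma 2.** *The function $g$ is continuous, with $g(0+)=0$, $g(\infty)=G(0)$ and $g(z)<G(0)$. Moreover,*
$$\gamma_0\le g(z)\le\gamma_K,\qquad\text{and}\qquad\tfrac K{K+1}\Phi(z)\le g(z)\le\Phi(z)\ \text{ for }z\le\lambda.$$

*Proof.* Continuity follows from compactness of the set of policies. The smallest $k$ in the support of $\pi$ has $d_k=0$, so $g(z)<G(0)$. The policy that always requests shows that $g(\infty)=G(0)$.

For $z\le\lambda$, Jensen's inequality and $x\le z$ give $g(z)\le\Phi(z)$. Taking $d_k=z$ and $\phi_k=\Phi(z)$ for all $k\ge1$ makes $\pi$ uniform and gives the lower bound.

For any real numbers $\mu_k$ with $\mu_{K+1}=0$, stationarity gives
$$\sum_k\pi_k\phi_k=\sum_k\pi_k(\phi_k-d_k\mu_k+z\mu_{k+1}).$$
With $\mu_k=m_k$, each bracket is at most $\gamma_k\le\gamma_K$. With $\mu_k=m_k^+$ and an optimal $\sigma$, each bracket equals $\gamma_k$ or $G(0)$. Thus $g(z)\ge\min\{\gamma_0,G(0)\}$, and $g(z)<G(0)$ gives $g(z)\ge\gamma_0$. ∎

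The next lemma bounds the mass of full wallets in terms of the premiums. Put $\Delta_k=m_k-m_{k+1}$, so that $\Delta_K=m_K$.

**Lemma 3.** *Let $m_K\ge0$, let $\sigma$ be optimal, and let $\pi$ be given by (5). Then $p_N\le d_1\le\dots\le d_K$, the sequence $\pi_k\Delta_k$ is nonincreasing on $1\le k\le K$, and*
$$\pi_Km_K(K-j+1)^2\le m_j\qquad(1\le j\le K).\tag{7}$$

*Proof.* For $2\le k\le K$, (6) and optimality give
$$0\le z\Delta_k<G(m_k)-G(m_{k-1})\le d_k\Delta_{k-1}.$$
So the premiums decrease strictly. Together with $m_1<v_N$, this gives the claim about $d_k$. Multiplying the display by $\pi_k/z$ gives $\pi_k\Delta_k\le\pi_{k-1}\Delta_{k-1}$. Hence
$$m_j=\sum_{k\ge j}\Delta_k\ge\pi_Km_K\sum_{k\ge j}\frac1{\pi_k},$$
and (7) follows from the Cauchy–Schwarz inequality. ∎

**Lemma 4 (Existence).** *Let $0<z_1\le z_2$ and $0<q_-\le1$. Suppose that for all $z\in[z_1,z_2]$ and $q\in[q_-,1]$ we have $m_K>0$, and that every optimal $\sigma$ gives $Q(x,y)\ge q_-$ in (5).*

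1. *There is a cooperative equilibrium with $z\in[z_1,z_2]$ and $q\ge q_-$.*
2. *Suppose also that, for all such $q$ and $\sigma$, the mean of $\pi$ is at most $S$ at $z_1$ and at least $S$ at $z_2$. Then the equilibrium can be taken to have supply $S$.*

*For any fixed $z_1,z_2$, the opening hypothesis holds with $q_-=Q(\lambda,p_0)p_N/(p_N+z_2)$ when $\beta$ is close to $1$.*

*Proof.* Restrict attention to policies with $\sigma(N,k)=1$ for $k\ge1$. These include all optimal policies, and they have $x,y>0$. Map $(\sigma,q,z)$ to the set of triples $(\sigma',q',z')$ in which

- $\sigma'$ is optimal at $(z,q)$;
- $q'=\max\{q_-,Q(x,y)\}$;
- $z'$ is the point of $[z_1,z_2]$ nearest to $z+S-\sum_kk\pi_k$, with $S$ arbitrary in part 1.

This correspondence has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point. There $q=Q(x,y)$ by hypothesis, and $p=zq/p_0=qx/y$ by (5). It is therefore a cooperative equilibrium. A mean below $S$ forces $z=z_2$, and a mean above $S$ forces $z=z_1$. This proves part 2.

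For the last claim, $d_K\ge p_N$ gives $1-\pi_K\ge p_N/(p_N+z)$, so $Q(x,y)\ge q_-$. Also $\gamma_K\le\max_{[z_1,z_2]}g+\xi<G(0)$ when $\beta$ is close to $1$. ∎

Since $p_N\le d_k\le\lambda$, the mean of $\pi$ tends to $0$ as $z\to0$ and to $K$ as $z\to\infty$, uniformly in $q$ and $\beta$. Thus every supply $S\in(0,K)$ has a cooperative equilibrium when $\beta$ is close to $1$.

## V. Optimal Cap for the Best Equilibrium

By (7), few wallets are full if the premiums descend quickly to the scale of $m_K$. We choose $z$ so that each token replaces the suitably scaled premium by at most its logarithm, unless the traffic already behaves like a single type.

**Theorem 1 (Achievability).** *There is an absolute constant $C$ with the following property. For every matching function and every traffic mix with $N$ types, if $K>\log^*N$ and*
$$\frac{1-\beta}\beta\le\frac{W_{\rm alt}}{8NK^3b_N},$$
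*then*
$$\eta_\beta(K)\ge1-\frac2K-\frac C{(K-\log^*N)^{4/3}}.$$

*Proof.* Put $n=K-\log^*N$, $\tau=n^{-2/3}$ and $w=\tau^2$. By enlarging $C$, we may assume that $n$ exceeds a large absolute constant. All implied constants below are absolute.

Let $x^*$ attain $W_{\rm alt}$, and rescale utilities so that $\Phi(x^*)=1$. Then $W_{\rm alt}=Q(x^*,p_0)$. For $q\ge q_-:=W_{\rm alt}/2$, the condition on $\beta$ gives
$$\xi\le\frac1{4NK^2}\le\frac{\tau^3}{4N}.\tag{8}$$
We will find $z\le x^*$ such that, for all $q\ge q_-$ and all optimal $\sigma$,
$$m_K>0,\qquad\pi_K\le\frac1K+O(w),\qquad g(z)\ge1-\frac1K-O(w).\tag{9}$$
Then $Q(x,y)\ge(1-\pi_K)W_{\rm alt}\ge q_-$. Lemma 4 with $z_1=z_2=z$ gives an equilibrium with
$$W\ge q\gamma_0\ge(1-\pi_K)(g(z)-\xi)W_{\rm alt},$$
which proves the theorem.

*Step 1: choosing a scale.* Put $x_i=(1-\tau)^ix^*$ and $a_i=\Phi(x_{i-1})-\Phi(x_i)$. Consider the indices $i\ge1$ with $\Phi(x_{i-1})>1-w$. Their $a_i$ sum to at least $w$.

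At most $N-1$ of the corresponding intervals $(x_i,x_{i-1})$ contain a breakpoint of $\Phi$. The others form at most $N$ runs, in each of which $a_i$ decreases geometrically with ratio $1-\tau$. The sum is thus at most $2N/\tau$ times its largest term. Hence one of these indices has $a_i\ge\tau^3/(2N)$.

Start at that index. While $a_i<w$ and some integer $1\le r\le\sqrt{w/a_i}$ has $a_{i+r}>4a_i$, replace $i$ by $i+r$ for the least such $r$. A move lowers $\Phi(x_{i-1})$ by at most $4ra_i\le4\sqrt{wa_i}$. Since $a_i$ at least quadruples at each move, the process stops, and the total decrease is at most $8w$.

The final index satisfies $\Phi(x_{i-1})\ge1-9w$ and $a:=a_i\ge\tau^3/(2N)$. Moreover, either $a\ge w$, or
$$a<w\quad\text{and}\quad a_{i+r}\le4a\ \text{ for }1\le r\le\sqrt{w/a}.\tag{10}$$

*Step 2: the case $a\ge w$.* Put $\bar x=x_{i-1}$. By Lemma 2, there is $z\le\bar x$ with $g(z)=\frac K{K+1}\Phi(\bar x)$. Then $\Phi(\bar x)-\Phi(z)\le1/K$. To the left of $x_i$, the slope of $\Phi$ is at least $a/(\tau\bar x)\ge\tau/\bar x$. Therefore
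$$1-\frac z{\bar x}\le\tau+\frac1{\tau K}=O(n^{-1/3}).$$
By (1), (8) and $\Phi(\bar x)\ge1/2$,
$$\bar xm_K\ge\Phi(\bar x)-\gamma_K\ge\frac{\Phi(\bar x)}{K+1}-\xi\ge\frac{K-1}K\cdot\frac{\Phi(\bar x)}{K+1}>0.$$
Also $zm_1=\gamma_0\le g(z)$. Now (7) with $j=1$ gives
$$\pi_K\le\frac{\bar x}{z(K-1)}\le\frac1K+O(w),$$
so (9) holds.

*Step 3: the case (10).* Take $z=x_i$. Then $g(z)\ge\frac K{K+1}(1-10w)$. By (8), $\xi\le a/2$, so
$$x_{i-1}m_K\ge\Phi(x_{i-1})-\gamma_K\ge a-\xi\ge a/2.$$
The numbers $u_k=zm_k/a$ are thus nonincreasing, with $u_K\ge1/4$ and $u_1\le1/a$.

By (1) and (2),
$$zm_{k+1}=\gamma_k-G(m_k)\le\Phi(z)+\xi-\Phi(x_{i+r})+x_{i+r}m_k.$$
Using (10), we obtain
$$u_{k+1}\le5r+(1-\tau)^ru_k\qquad\text{for integers }1\le r\le\sqrt{w/a}.\tag{11}$$

Suppose that $u_k>\tau^{-8}$, so that $a<\tau^8$. The choice $r=\lceil\tau^{-1}\ln u_k\rceil$ is then allowed, because
$$r\le\tau^{-1}(1+\ln(1/a))\le\tau^{-1}a^{-1/4}\le\tau a^{-1/2}.$$
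It gives $u_{k+1}\le5\tau^{-1}\ln u_k+6$. Put $t_k=\tau^4u_k$. Since $u_k<t_k^2$,
$$t_{k+1}\le10\tau^3\ln t_k+6\tau^4\le\ln t_k.$$
As $t_1\le2\tau N\le N$, it follows that $u_k\le\tau^{-8}$ at $k=1+\log^*N$.

Next apply (11) with $r=1$ for another $\lceil8\tau^{-1}\ln(1/\tau)\rceil\le n/2$ steps. We reach an index $j$ with $u_j\le6/\tau$ and $K-j+1\ge n/2$. By (7), $\pi_K\le96/(\tau n^2)=96w$. So (9) holds again. ∎

The term $\log^*N$ cannot be removed. The hard instance is the equal-revenue distribution familiar from auction theory (see, e.g., [13]).

**Theorem 2 (Converse).** *Fix $p_0$, $c$ and a matching function with $Q(x,y)\le\theta y$. Let $0<\eta\le1$ and $T=\theta p_0/(\eta Q(\lambda,p_0))$. For every $N$ there is a traffic mix with $N$ types such that, if*
$$K\le\log^*N-\log^*(6T^2)$$
*and $\beta$ is close to $1$, then every equilibrium at every supply has efficiency below $\eta$.*

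*Proof.* For $A>1$, take $v_s=A^{s-1}$, with probabilities determined by $D(v_s)=\lambda/v_s$. Then
$$\frac\lambda{Am}\le D(m)\le\frac\lambda m\quad(1\le m\le v_N),$$
and $G(0)=\lambda L$ with $L=1+(N-1)(1-1/A)$. Note that $T\ge1$.

An equilibrium of efficiency at least $\eta$ has $W\ge\eta Q(\lambda,p_0)G(0)$. Since $W\le qG(0)$, it has $q\ge\eta Q(\lambda,p_0)$. Hence $y\ge p_0/T$, and $\xi\le\lambda$ when $\beta$ is close to $1$. Since $W\le q\gamma_K\le\theta p_0\gamma_K$, it also has $\gamma_K\ge\lambda L/T$.

Put $a=\max\{m_K,1\}$. Only types with $v_s\ge m_K$ request, so $x\le\lambda/a$. Hence $z=p_0x/y\le T\lambda/a$.

Let $t_k=1+zm_k^+/\lambda$. For $1\le k<K$,
$$\lambda t_{k+1}=\lambda+\gamma_k-G(m_k)\ge G(m_K)-G(m_k).$$
If $m_k>a$, the right side is at least $(\lambda/A)\ln(m_k/a)$. So in all cases $m_k^+\le a\exp(At_{k+1})$. We conclude that
$$t_1\ge L/T,\qquad t_k\le2T\exp(At_{k+1}),\qquad t_K\le1+T.\tag{12}$$

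Take $A=2$ and $r_k=2T(t_k+1)$. Then $r_1\ge2L>N$ and $r_K\le6T^2$. Since $6T^2\le\exp(2T)$, we also have $r_k\le\exp(r_{k+1})$. Therefore $\log^*N\le K-1+\log^*(6T^2)$, contrary to the assumption. ∎

For a fixed target efficiency in $(0,1)$, the worst-case cap is therefore $\log^*N+O(1)$ under every matching function covered by Theorem 2. For pairwise matching we also obtain the sharp dependence on $\varepsilon$.

**Theorem 3 (Optimal cap).** *Let $0<\varepsilon\le1/2$ and $M=\max\{2/\varepsilon,\log^*N\}$. Then, with an absolute implied constant,*
$$M-2\le K^*(\varepsilon,N)\le M+O(M^{6/7}).$$

*Proof.* Let $K\ge M+C'M^{6/7}$ with $C'=\max\{1,C^{3/4}\}$. Then
$$\varepsilon-\frac2K\ge M^{-8/7}\ge C(K-\log^*N)^{-4/3},$$
and Theorem 1 gives the upper bound. Theorem 2 with $\theta=1$ and $\eta=1/3$ gives $K^*\ge\log^*N-2$, because $\log^*54=3$.

It remains to recall the single-type bound of [4], [6], allowing for mixed policies. Let $N=1$ and $\rho=z/\lambda$. Then $d_k=\lambda$ for $k\ge1$, and the efficiency is $(1-\pi_0)^2/\rho$. By (3), $\pi_0\ge\pi_0'$, where $\pi'_k\propto\rho^k$. The efficiency is thus at most
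$$\frac{(1-\pi_0')^2}{\rho}=(1-\pi'_0)(1-\pi'_K).$$
Convexity gives $\pi_0'+\pi_K'\ge2/(K+1)$. So the efficiency is at most $(K/(K+1))^2\le1-2/(K+2)$, and $K^*\ge2/\varepsilon-2$. ∎

When the cap is fixed, each additional token applies one more logarithm to the worst-case loss factor.

**Theorem 4 (Fixed cap).** *For fixed $K\ge2$ and $N\to\infty$,*
$$E(K,N)=\frac{1+o(1)}{\ln^{(K-1)}N}.$$

*Proof.* Fix $\delta\in(0,1/4)$ and write $\ell_j=\ln^{(j)}N$.

*Upper bound.* Use the traffic of Theorem 2 with $A=1+1/\ln N$, so that $\ln L\sim\ell_1$. Put $T=(1-\delta)\ell_{K-1}$. For $\beta$ close to $1$, an equilibrium of efficiency at least $1/T$ satisfies (12). Since $\ln(2T)=o(\ell_{K-1})$, induction gives $t_{k+1}\ge(1-o(1))\ell_k$ for $1\le k<K$. For large $N$ this contradicts $t_K\le1+T$.

*Lower bound.* Take any mix with at most $N$ types, normalize $G(0)=1$, and put $R(m)=mD(m)\le1-G(m)$ for $m>0$. The range where $G(m)\ge1-\delta$ splits into at most $N$ intervals on which $D$ is constant. So it contains a point $a$ with $R(a)\ge\delta/N$.

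Fix a small $r_0>0$. While $R(a)<r_0$ and some $m\in[a,a/R(a)]$ has $R(m)\ge(1+\delta)R(a)$, replace $a$ by the least such $m$. A least one exists because $R$ is upper semicontinuous. A move lowers $G(a)$ by at most
$$(1+\delta)R(a)\ln(1/R(a))\le2\sqrt{R(a)}.$$
As $R(a)$ grows geometrically, the process stops, and the total decrease is at most $\delta$ for a suitable $r_0=r_0(\delta)$. At the end, $G(a)\ge1-2\delta$ and $r:=R(a)\ge\delta/N$.

Choose $z$ with $g(z)=G(a)+\delta r/2$. For $\beta$ close to $1$, Lemma 4 gives a cooperative equilibrium with this $z$ and with $\xi\le\delta r/2$. In it, $G(a)<G(m_K)\le G(a)+\delta r$. Hence $(1-\delta)a\le m_K<a$ and $d_K\ge D(a)$. With $t=z/D(a)$, its efficiency is at least
$$(1-\pi_K)\gamma_0\ge\frac{1-2\delta}{1+t}.$$

Put $u_k=zm_k/r$, so that $(1-\delta)t\le u_K\le u_1\le1/r\le N/\delta$. If $r\ge r_0$ or $t\le1$, then $t$ is bounded in terms of $\delta$. Otherwise $m_k/a\le u_k\le1/r$, and the stopping rule gives
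$$u_{k+1}\le\delta+\frac{G(a)-G(m_k)}r\le\delta+(1+\delta)(\ln u_k)^+.$$
Thus $(1-\delta)t\le(1+\delta+o(1))\ell_{K-1}$, uniformly in the traffic mix. Letting $\delta\to0$ completes the proof. ∎

**Remark 1.** UEs committed to the greedy mode selection of [1] face a single traffic type with the average benefit. When patient, they attain $(K/(K+1))^2$ on every traffic mix under pairwise matching, by Lemma 4 with $z=\lambda$. Traffic awareness helps each UE in a fixed environment, yet at a fixed cap it can lower the network's welfare by an unbounded factor.

## VI. Optimal Cap for All Cooperative Equilibria

The designer in Theorem 1 knows the traffic mix and can recommend an equilibrium. The next design needs only an upper bound on $\omega$. Let $W_0=Q(\lambda,p_0)G(0)$ be the welfare when all traffic is requested and all idle UEs offer service. It equals $W_{\rm alt}$ whenever $Q$ does not depend on $x$, as under pairwise matching.

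**Theorem 5 (Nearly full wallets).** *Let $J\ge1$ be an integer, and take*
$$K\ge16J^2\log_2(2\omega),\qquad S=K-J.$$

1. *For every $\beta$, every cooperative equilibrium with supply $S$ has $W\ge(1-1/J)W_0$.*
2. *Such an equilibrium exists when $\beta$ is close to $1$.*
3. *The welfare of noncooperative equilibria tends to $0$ uniformly as $\beta\to1$.*

*Proof.* Consider a cooperative equilibrium, so that $m_K\ge0$. Let $f_j=\pi_{K-j}$ be the distribution of the free space in a wallet. Its mean is $J$. Put $F_j=\sum_{i\ge j}f_i$.

By Lemma 3, the ratios $f_{j+1}/f_j=d_{K-j}/z$ are nonincreasing. Hence the hazard rate $f_j/F_j$ is nondecreasing. It starts at $\pi_K$, so
$$F_j\le f_j/\pi_K,\qquad F_j\le(1-\pi_K)^j,\qquad F_{i+j}\le F_iF_j.\tag{13}$$
Summing the second inequality over $j\ge1$ gives $\pi_K\le1/(J+1)$.

Put $l=K/(2J)$. Markov's inequality gives $F_{2J}\le1/2$, and therefore
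$$\pi_0+\pi_1=F_{K-1}\le2^{1-l}.$$
We have $z\ge p_N$, since otherwise $f$ would be increasing and $J>K/2$. Thus $f_{j+1}\le\omega f_j$, and
$$\frac12\le\sum_{j<2J}f_j\le2J\omega^{2J-1}\pi_K.$$

By (13) and Lemma 3,
$$\sum_{k\ge1}\pi_km_k=\sum_{j=1}^K\Delta_j\sum_{k=1}^j\pi_k\le\sum_{j=1}^K\frac{\pi_j\Delta_j}{\pi_K}\le\frac{K\pi_1m_1}{\pi_K}.$$
Also $G(0)-\gamma_k\le\lambda m_k$ for $k\ge1$, and $\lambda m_1=\lambda\gamma_0/z\le\omega G(0)$. Combining these bounds,
$$1-\frac{\sum_k\pi_k\gamma_k}{G(0)}\le\frac{K\omega(\pi_0+\pi_1)}{\pi_K}\le16J^2\omega^{2J}\,l\,2^{-l}\le\frac{16J^2}{16^J}\le\frac1{J^2}.$$
Here we used $l\ge8J\log_2(2\omega)$, $l\le2^{l/2}$ and $2J\le2^J$. Since $q\ge\frac J{J+1}Q(\lambda,p_0)$, part 1 follows from (4).

Part 2 was noted after Lemma 4. For part 3, fix $\delta>0$. An equilibrium with $q\ge\delta$ has $z\le1/\delta$. For $\beta$ close to $1$, this gives $\gamma_K\le\sup_{z\le1/\delta}g(z)+\xi<G(0)$, so the equilibrium is cooperative. Every noncooperative equilibrium then has $W\le\delta G(0)$. ∎

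**Remark 2.** This robustness requires much more patience than Theorem 1. Equation (6) at $k=K$ and Lemma 3 give $\kappa c\le G(0)\pi_1/\pi_K\le G(0)2^{-K/(4J)}$. So part 2 needs $1-\beta$ to be exponentially small in $K/J$.

For the converse, take pairwise matching and two types with
$$v_1=1,\qquad v_2=2,\qquad p_2=\lambda/\omega,\qquad\omega\ge3.\tag{14}$$

**Proposition 1 (Hoarding).** *Assume (14) and let $0<h\le1$. If*
$$0<S\le K-\frac5h-\frac{hK}{\ln\omega},$$
*then for all $\beta$ close to $1$ there is a cooperative equilibrium with supply $S$ and efficiency at most $3/(\omega+1)$.*

*Proof.* We apply Lemma 4 with $z_1$ small and $z_2=(1+h)p_2$. A cooperative equilibrium with $z\le z_2$ has efficiency at most $\Phi(z_2)/G(0)\le3/(\omega+1)$. It remains to show that the mean holding at $z_2$ is at least $S$. Below, $o(1)$ refers to $\beta\to1$ and is uniform in $q\ge q_-$.

At $z_2$ we have $m_1\le\Phi(z_2)/z_2=2-h/(1+h)$. So (6) gives
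$$\Delta_1\ge\frac{h}{(1+h)^2}-o(1).$$
The function $G$ decreases at rate at least $p_2$ on $[0,2]$, and at rate $\lambda$ on $[0,1]$. By (6) again, $\Delta_k\ge\Delta_{k-1}/(1+h)-o(1)$, with an extra factor $\omega$ whenever $m_{k-1}\le1$.

Let $j_0$ be the number of $k\in\{1,\dots,K\}$ with $m_k\le1$. Then
$$2>\Delta_K\ge h(1+h)^{-K-1}\omega^{j_0-1}-o(1).$$
For $\beta$ close to $1$, it follows that
$$j_0\le1+\frac{\ln(3/h)+h(K+1)}{\ln\omega}\le\frac4h+\frac{hK}{\ln\omega}.$$
For $1\le k\le K-j_0$ we have $d_k=p_2$, so $\pi_{k-1}=\pi_k/(1+h)$. The mean free space is therefore at most $j_0+1/h\le K-S$. ∎

**Remark 3.** With $h=K^{-1/2}$, hoarding persists at every supply $0<S\le K-6\sqrt K$. In particular, the customary supply $K/2$ admits a hoarding equilibrium on the same two-type traffic for every $K\ge144$, once UEs are patient enough.

**Theorem 6 (Converse).** *Assume (14), $0<\varepsilon\le1/400$ and*
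$$K\le\frac{\ln\omega}{32000\,\varepsilon^2}.$$
*For every $S\in(0,K)$ and all $\beta$ close to $1$, some cooperative equilibrium with supply $S$ has efficiency below $1-\varepsilon$.*

*Proof.* We distinguish three cases.

*Case 1: $K-S\ge1/(40\varepsilon)$.* Proposition 1 applies with $h=400\varepsilon$ and gives efficiency at most $3/4$.

*Case 2: $K<1/(4\varepsilon)$.* A cooperative equilibrium with supply $S$ exists by Lemma 4. Its efficiency is at most $(1-\pi_K)\Phi(x)/G(0)$. Suppose that this is at least $1-\varepsilon$. Then $\pi_K\le\varepsilon$ and
$$\lambda-x\le G(0)-\Phi(x)\le2\varepsilon\lambda.$$
Hence $z\ge x\ge(1-2\varepsilon)\lambda$, and every $\pi_k$ is at most $\varepsilon(1-2\varepsilon)^{-K}$. Summing over $k$ gives $1-2\varepsilon K\le\varepsilon(K+1)$, which contradicts $K<1/(4\varepsilon)$.

*Case 3: $K-S<1/(40\varepsilon)$ and $K\ge1/(4\varepsilon)$.* Take $z_1=\lambda/(1-2\varepsilon)$ and $z_2$ large. At $z_1$ the distribution $\pi$ is increasing, so $\Delta_k$ is nonincreasing by Lemma 3. Therefore $m_{K-j}\le(j+1)m_1/K<1$ whenever $j+1\le K/2$.

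Put $l=\lfloor1/(8\varepsilon)\rfloor\le K/2$. Then $d_{K-j}=\lambda$ for $j<l$, and so
$$\pi_{K-j}=(1-2\varepsilon)^j\pi_K\in[\pi_K/2,\pi_K]\qquad(0\le j\le l).$$
The mean free space is at least its conditional mean on $\{0,\dots,l\}$, which is at least $l/4\ge1/(40\varepsilon)$. The mean holding at $z_1$ is thus below $S$.

Lemma 4 now gives a cooperative equilibrium with supply $S$ and $z\ge z_1$. Its efficiency is at most $1-\pi_K=x/z\le1-2\varepsilon$. ∎

## VII. Numerical Examples

Both examples use pairwise matching and the limit $\beta\to1$.

First take the traffic simulated in [1]: $p_0=\dots=p_4=0.2$, benefits $3,4,5,6$, cost $c=1$ and cap $K=20$. Here $\lambda=0.8$ and $G(0)=2.8$. Choose $z$ with $g(z)=\frac{20}{21}G(0)$. Since $\Phi$ has slope at least $2$, we have $z\ge11/15$. The calculation in Step 2 of Theorem 1, with $\xi\to0$, gives $\pi_K\le\lambda/(zK)\le3/55$. So the best equilibrium has efficiency at least $\frac{20}{21}\cdot\frac{52}{55}>0.90$.

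Next take $K=9$, $S=4.5$, $v_1=1$, $v_2=11$ and $\omega=100$. The table lists two equilibria, which can be checked by substitution in (2) with $\kappa=0$.

| $z$ | Premium $m_k$ | Types requested | Efficiency |
|---|---|---|---|
| $\lambda$ | $0.11(10-k)$ | both | $0.81$ |
| $p_2$ | $1.1(10-k)$ | type 2 only | $0.081$ |

Holdings are uniformly distributed in both. The token distribution alone therefore does not reveal whether a network is hoarding.

## VIII. Conclusion

We determined how large the token cap must be for patient, traffic-aware UEs to approach altruism. Under pairwise matching, a $(1-\varepsilon)$-efficient equilibrium requires a cap of $(1+o(1))\max\{2/\varepsilon,\log^*N\}$ in the worst case. Making every cooperative equilibrium that efficient requires a cap of order $\varepsilon^{-2}\log\omega$, and nearly full wallets attain this order. The analysis covers stationary equilibria of a continuum of identical UEs with independent traffic. Finite populations, transient behavior and the best cap at a fixed moderate discount factor are not treated here.

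## References

[1] Y. Yuan, T. Yang, H. Feng, B. Hu, J. Zhang, B. Wang and Q. Lu, "Traffic-aware transmission mode selection in D2D-enabled cellular networks with token system," arXiv:1703.00660, 2017.

[2] E. J. Friedman, J. Y. Halpern and I. A. Kash, "Efficiency and Nash equilibria in a scrip system for P2P networks," in *Proc. ACM EC*, 2006.

[3] I. A. Kash, E. J. Friedman and J. Y. Halpern, "Optimizing scrip systems: crashes, altruists, hoarders, sybils and collusion," *Distributed Computing*, vol. 25, 2012.

[4] J. Xu, M. van der Schaar and W. Zame, "Designing practical distributed exchange for online communities," arXiv:1108.5871, 2011.

[5] J. Xu and M. van der Schaar, "Token system design for autonomic wireless relay networks," *IEEE Trans. Commun.*, vol. 61, 2013.

[6] A. Berentsen, "On the distribution of money holdings in a random-matching model," *International Economic Review*, vol. 43, 2002.

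[7] W. Olszewski and M. Safronov, "Efficient chip strategies in repeated games," *Theoretical Economics*, vol. 13, pp. 951–977, 2018.

[8] T. Kawahara, "The chip strategies approximately achieve efficiency at the optimal rate," working paper, 2019.

[9] M. Blanchard and P. Jaillet, "Near-optimal mechanisms for resource allocation without monetary transfers," arXiv:2408.10066, 2024.

[10] E. Elokda, S. Bolognani, A. Censi, F. Dörfler and E. Frazzoli, "A self-contained karma economy for the dynamic allocation of common resources," arXiv:2207.00495, 2022.

[11] J. Sweeney and R. J. Sweeney, "Monetary theory and the great Capitol Hill baby sitting co-op crisis," *Journal of Money, Credit and Banking*, vol. 9, 1977.

[12] A. Berentsen and G. Rocheteau, "On the efficiency of monetary exchange: how divisibility of money matters," *Journal of Monetary Economics*, vol. 49, 2002.

[13] J. D. Hartline and T. Roughgarden, "Simple versus optimal mechanisms," in *Proc. ACM EC*, 2009.
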